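# Traps in the censored Gaussian likelihood: wrong precision matrices that survive infinite data

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Gaussian graphical models with censored measurements alternate between imputing the censored values and updating the precision matrix. We ask whether the likelihood they explore can have false local maxima when the model is correct and the sample is infinite. This cannot happen with one censored variable, or with data missing completely at random. We show that it does happen with four variables and a common detection limit, and that in dimension $p$ there can be at least $2^{\lfloor p/4\rfloor}-1$ false maxima. Their form is essentially unrestricted: on a set of fully observed variables, the true and the false precision matrices can be prescribed at will, even when every other variable is censored with arbitrarily small probability. Every exact data augmentation sampler needs time exponential in the sample size to leave the basin of such a maximum. We also give a dimension-free condition on the spectrum and the censoring rate that excludes false maxima from the spectral band.

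## 1 Introduction

A Gaussian graphical model describes conditional dependence through the precision matrix $\Omega=\Sigma^{-1}$. In many laboratory applications, values below a detection limit are reported only as censored. Two methods designed for such data are the censored graphical lasso [1], fitted by an EM-type algorithm, and the censored graphical horseshoe of Mai and Banerjee [13], fitted by Gibbs-type updates. Both move locally, so their behavior depends on the shape of the observed-data likelihood.

That shape is understood in a few cases. With one censored variable the model is a Tobit regression, whose log-likelihood is concave after reparameterization [16]. Concavity also holds for the mean when the covariance is known [8], and for truncated samples, in which incomplete rows are discarded [6]. Existing guarantees for a general covariance matrix work with pairs of variables and avoid the full likelihood [4, 9]. Even for pairs, [9] imposes an assumption on the critical points of the population likelihood. Gaussian likelihoods can be multimodal in small samples [7, 14], but those examples concern particular data sets. False maxima of a correctly specified population likelihood are known for Gaussian mixtures [10]. We know of no such result for censoring.

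Mai and Banerjee attribute the difference between censored and missing data to the geometry of the likelihood. They note that censoring destroys log-concavity, yet the proof of their Lemma 2 describes the expected log-likelihood as concave. Their inequality does not depend on that assertion, but it raises a natural question. *Does averaging over the data at least remove all false local maxima?*

We show that it does not. We first give an explicit counterexample in four variables. Our main result then shows that false maxima can display any prescribed graph, under arbitrarily light censoring. We also prove that ill-conditioning is necessary for this phenomenon when censoring is light, and we derive the consequences for EM and Gibbs sampling.

Section 2 sets out the model, and Section 3 treats missing data for comparison. The results are stated in Section 4 and discussed in Section 5. All proofs are in Appendix A.

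## 2 Censored Gaussian graphical model

### 2.1 Model specification

Let $Y\sim\mathcal N_p(0,\Omega_0^{-1})$, and fix known limits $c_j\in[-\infty,\infty)$. We observe $n$ independent copies of
$$\widetilde Y=\big(\max(Y_j,c_j)\big)_{j\le p}.$$
A variable with $c_j=-\infty$ is never censored. Write $\phi_\Omega$ for the Gaussian density and $P_\Omega$ for the law of $\widetilde Y$. The density $p_\Omega$ of $P_\Omega$ is the integral of $\phi_\Omega$ over the censored coordinates, and the likelihood is $L_n(\Omega)=\prod_i p_\Omega(\widetilde Y_i)$.

Let $\mathcal K$ denote Kullback–Leibler divergence. Maximizing the expected log-likelihood over the cone $\mathcal P$ of positive definite matrices is the same as minimizing
$$F(\Omega)=\mathcal K(P_{\Omega_0},P_\Omega).$$
This function is continuous and vanishes only at $\Omega_0$ (Lemma 1).

### 2.2 Basins and traps

A *basin* is an open set $\mathcal B$ whose closure is a compact subset of $\mathcal P\setminus\{\Omega_0\}$ and which satisfies
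$$\inf_{\mathcal B}F<\min_{\partial\mathcal B}F.$$
A *trap* is a minimizer of $F$ over a basin. It is thus a non-global local maximum of the expected log-likelihood, surrounded by a barrier of positive height. A trap rules out concavity in every continuous reparameterization.

### 2.3 Data augmentation

Let $\mathbf y=(y_1,\dots,y_n)$ be a completion of the observed data, and put $\bar L(\Omega;\mathbf y)=\prod_i\phi_\Omega(y_i)$. Then $L_n(\Omega)=\int\bar L(\Omega;\mathbf y)\,d\mathbf y$.

Let $\pi$ be a proper prior with full support on $\mathcal P$. An example is the graphical horseshoe [12] with a proper positive density on the diagonal entries. The augmented posterior is proportional to $\bar L(\Omega;\mathbf y)\pi(d\Omega)d\mathbf y$, extended to any shrinkage scales. Its $\Omega$-marginal is the posterior $\Pi_n$.

A *data augmentation sampler* is a sequence of Markov moves, each of which preserves the augmented posterior and holds either $\Omega$ or $\mathbf y$ fixed. This includes entrywise imputation and columnwise updates of $\Omega$.

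## 3 Comparison with missing data

Suppose instead that we observe $Y_O$, where the random set $O$ is independent of $Y$, and define $F$ in the same way. The following elementary fact provides the benchmark.

**Proposition 1.** *If every pair of variables is observed together with positive probability, then $\Omega_0$ is the only stationary point of $F$ on $\mathcal P$.*

No condition is needed on the dimension, the spectrum or the amount of missing data. Loss of information alone therefore does not create traps.

## 4 Theoretical results

We begin with the smallest example we have.

**Theorem 1 (Traps in four variables).** *Let $X,U,Z,D$ be jointly Gaussian and standardized, with $\operatorname{corr}(U,Z)=1/2$ and all other correlations zero. Censor every coordinate of*
$$Y=(X,\;X+U,\;X-U+\delta Z,\;Z+\delta D)\tag{1}$$
*at the same limit $t$. For every sufficiently large $t$, and then every sufficiently small $\delta>0$, this model has a trap.*

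*For each $p\ge4$, there is a model with a common limit and a graph of maximum degree at most three that has $2^{\lfloor p/4\rfloor}-1$ traps in disjoint basins.*

The censoring in (1) is heavy. Our main theorem removes that feature and lets us choose the traps. Write $\Omega_{[k]}$ for the leading $k\times k$ block of $\Omega$.

**Theorem 2 (Arbitrary traps under light censoring).** *Let $\Gamma_0,\Gamma_1,\dots,\Gamma_J$ be positive definite $k\times k$ matrices, and let $\varepsilon>0$. There is a censored Gaussian model, in some dimension $p$, with the following properties.*

1. *The first $k$ variables are never censored, and every other variable is censored with probability at most $\varepsilon$.*
2. *The true precision matrix satisfies $(\Omega_0)_{[k]}=\Gamma_0$.*
3. *There are traps $\Omega_1,\dots,\Omega_J$ in disjoint basins with $\|(\Omega_i)_{[k]}-\Gamma_i\|_F\le\varepsilon$.*

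For a result in the opposite direction, we use the spectral assumption of [13].

**Assumption 1 (Bounded spectrum).** The matrices $\Omega$ and $\Omega_0$ belong to $\mathcal S=\{\Omega:mI\preceq\Omega\preceq MI\}$, where $m>0$. Put $\kappa=M/m$.

For $0<\varepsilon\le1/2$, let
$$\psi(\varepsilon)=\int_{-\infty}^{\Phi^{-1}(\varepsilon)}x^2\phi(x)\,dx,$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The function $\psi$ is increasing, $\psi(\varepsilon)\ge\varepsilon$, and $\psi(1/2)=1/2$.

**Theorem 3 (Absence of traps).** *Suppose that Assumption 1 holds, that each variable is censored with probability at most $\varepsilon$ under $\Omega_0$, and that $\kappa(1+\kappa)\psi(\varepsilon)<1$. Then, in every dimension,*
$$\langle\nabla F(\Omega),\Omega-\Omega_0\rangle\ge\frac{1-\kappa(1+\kappa)\psi(\varepsilon)}{2M^2}\,\|\Omega-\Omega_0\|_F^2.$$
*In particular, $\Omega_0$ is the only stationary point, and the only local minimizer, of $F$ on $\mathcal S$.*

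Finally, traps affect the algorithms at all large sample sizes.

**Theorem 4 (Consequences for computation).** *Let $\mathcal B$ be a basin, and let $\Omega^{(0)}\in\mathcal B$ satisfy $F(\Omega^{(0)})<\min_{\partial\mathcal B}F$. There is $a>0$ such that the following statements hold almost surely for all large $n$.*

1. *Exact EM for $\log L_n(\Omega)-\lambda_n\|\Omega\|_1$, with $0\le\lambda_n=o(n)$ and started at $\Omega^{(0)}$, never leaves $\mathcal B$.*
2. *We have $\Pi_n(\mathcal B)\le e^{-an}$. Yet every data augmentation sampler, started from the augmented posterior conditioned on $\Omega\in\mathcal B$, leaves $\mathcal B$ within $T$ moves with probability at most $Te^{-an}$.*

**Discussion of the results.** In (1), the first three coordinates determine $Z$ when all of them are detected. That event forces $U$ to be near zero. These rows therefore measure $\operatorname{Var}(Z\mid U)=3/4$ but say almost nothing about the slope of $Z$ on $U$. Other rows measure $\operatorname{Var}(Z)=1$, usually without showing $U$. Together they determine $\operatorname{corr}(U,Z)^2$ far more strongly than its sign, and the trap lies near correlation $-1/2$.

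In Theorem 2 one may take $\Gamma_0=I$ and let $\Gamma_1$ have any graph. The trap then approximately reproduces the partial correlations of $\Gamma_1$ among fully observed variables that have no true edges between them. The proof hides selected variables behind many lightly censored ones, using a Gaussian version of additive secret sharing [11].

Theorems 2 and 3 together show that, at every censoring rate $\varepsilon<1/2$, narrow spectral bands contain no traps in any dimension, while sufficiently wide bands can contain them. At $\varepsilon=0.01$, for instance, Theorem 3 covers $\kappa\le3.2$. Its proof compares missing with complete information, in the spirit of population analyses of EM [3].

## 5 Discussion and conclusion

Censoring can produce false likelihood maxima that no amount of data removes, whereas deletion completely at random cannot. This is compatible with posterior contraction. The posterior gives a basin exponentially small mass, but a sampler started there takes exponentially long to leave it.

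The nodewise scheme of [13] updates its regressions separately and need not preserve the augmented posterior, so Theorem 4 does not cover it. Its infinite-sample form is nevertheless trapped, as shown in the remark after the proof of that theorem.

Our examples are highly ill-conditioned and their barriers are low, and the proofs give no numerical values for either. We do not claim that a default initialization falls into a basin. We also leave open whether traps exist for $p=2$ or $p=3$, and how large the condition number must be at a given censoring rate.

## References

[1] L. Augugliaro, A. Abbruzzo and V. Vinciotti (2020). $\ell_1$-penalized censored Gaussian graphical model. *Biostatistics* 21, e1–e16.

[2] D. Bakry and M. Émery (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206.

[3] S. Balakrishnan, M. J. Wainwright and B. Yu (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45, 77–120.

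[4] A. Bhattacharyya, C. Daskalakis, T. Gouleakis and Y. Wang (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

[5] S. G. Bobkov and M. Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 1028–1052.

[6] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis (2018). Efficient statistics, in high dimensions, from truncated samples. *FOCS*.

[7] M. Drton and T. S. Richardson (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* 91, 383–392.

[8] D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos (2021). Efficient algorithms for learning from coarse labels. *COLT*.

[9] A. Gégout-Petit, A. Gueudin-Muller and C. Karmann (2019). Graph estimation for Gaussian data zero-inflated by double truncation. arXiv:1911.07694.

[10] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NIPS*.

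[11] E. Karnin, J. Greene and M. Hellman (1983). On secret sharing systems. *IEEE Trans. Inform. Theory* 29, 35–41.

[12] Y. Li, B. A. Craig and A. Bhadra (2019). The graphical horseshoe estimator for inverse covariance matrices. *J. Comput. Graph. Statist.* 28, 747–757.

[13] T. T. Mai and S. Banerjee (2026). Censored Graphical Horseshoe: Bayesian sparse precision matrix estimation with censored and missing data. arXiv:2601.06671.

[14] G. D. Murray (1977). Discussion of the paper by Dempster, Laird and Rubin. *J. R. Stat. Soc. B* 39, 27–28.

[15] R. M. Neal and G. E. Hinton (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368.

[16] R. J. Olsen (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica* 46, 1211–1215.

## A Proofs

### A.1 Main proofs

Throughout, $K$ denotes a constant whose value may change. We use the chain rule and the data processing inequality for $\mathcal K$ freely. When $Y$ is an invertible linear image of a latent vector, we parameterize $F$ by the latent covariance. This is a homeomorphism of $\mathcal P$, so it preserves basins and traps.

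Both constructions first find a barrier for a simpler *core observation*, whose divergence from the truth is denoted by $F_c$. Lemmas 2 and 3 then transfer the barrier to a censored model.

**Proof of Proposition 1.** Let $\Sigma_s=\Sigma_0+s(\Sigma-\Sigma_0)$. For a pattern $O$, let $\lambda_i$ be the eigenvalues of $\Sigma_{0,OO}^{-1}(\Sigma-\Sigma_0)_{OO}$. The Gaussian divergence for this pattern has derivative
$$\sum_i\frac{s\lambda_i^2}{2(1+s\lambda_i)^2}$$
with respect to $s$. If $\Sigma\ne\Sigma_0$, some pattern of positive probability has a nonzero $\lambda_i$. Hence the derivative of $F$ at $s=1$ is positive. ∎

**Proof of Theorem 1.**

*Step 1: The limit $\delta\to0$.* The four linear forms in (1) converge to $X$, $X+U$, $X-U$ and $Z$. The first three forms span $X,U,Z$ for every $\delta>0$. Every other proper subset of the forms has linearly independent limits.

The limit in Lemma 2 is therefore as follows. Its core observation consists of $X,X+U,X-U,Z$, each censored at $t$, together with the exact value of $Z$ on the event
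$$W=\{X-|U|>t\}.$$
On $W\cap\{Z>t\}$ it also reports $D$. Thus Lemma 3 applies with $\xi=(X,U,Z)$ and $\zeta=D$.

Let $R_+$ be the true covariance of $(X,U,Z)$, and $R_-$ that of $(X,-U,Z)$. Put $w=\mathbb P(W)$. As $t\to\infty$,
$$w\ge\mathbb P(X>t+1)\,\mathbb P(|U|<1)=e^{-t^2/2-O(t)}.$$

*Step 2: $F_c(R_-)=o(w)$.* Let $H=\{X+|U|>t\}$. Revealing $(X,U)$ on $H$ can only increase the divergence. Off $H$, the first three coordinates are censored, and the likelihood ratio is one by the symmetry $U\mapsto-U$. On $H$, the density of $(X,U)$ is the same in both models. Given $(X,U)$, the two laws of $Z$ are $\mathcal N(\pm U/2,3/4)$, with log-likelihood ratio $\frac43UZ$ and divergence $\frac23U^2$.

Given $W$, the density of $U$ is proportional to $\phi(u)\Phi(-t-|u|)$. Its ratio to $e^{-t|u|}$ decreases in $|u|$, so $\mathbb E[U^2\mid W]\le2/t^2$. The contribution of $W$ is therefore $O(w/t^2)$.

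On $H\setminus W$ we see only $\max(Z,t)$. Put $q(u)=\mathbb P(\mathcal N(-u/2,3/4)>t)$. For $|u|\le2t$ we have $q(u)\le1/2$, so the atom at $t$ contributes at most $-\log(1-q(u))\le2q(u)$. By symmetry, $\mathbb E[q(U);H]=\mathbb P(H,Z>t)$. Hence $H\setminus W$ contributes at most
$$\mathbb E\big[\tfrac43|UZ|+2;\,H,\,Z>t\big]+\tfrac23\mathbb E\big[U^2;\,|U|>2t\big].\tag{2}$$
On $H\cap\{Z>t\}$, one of $X\pm U+3Z$ exceeds $4t$. Both have variance at most $14$, so this event has probability at most $2e^{-4t^2/7}$. By Hölder's inequality, (2) is $O(e^{-0.55t^2})=o(w)$.

*Step 3: The barrier.* Suppose that $F_c(R_t)=o(w)$ along a sequence $t\to\infty$. We show that the distance from $R_t$ to $\{R_+,R_-\}$ tends to zero.

Each of $X$, $X\pm U$ and $Z$ has true detection probability $d\ge\Phi(-t)\ge w$. Its detection probability $d'$ under $R_t$ satisfies $(\sqrt d-\sqrt{d'})^2\le F_c(R_t)$. Thus $d'/d\to1$, which forces its variance to converge to the true value. Consequently, under $R_t$,
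$$\operatorname{Cov}\big((X,U)\big)\to I_2,\qquad \operatorname{Var}Z\to1.$$

Under $R_t$, write the law of $Z$ given $(X,U)$ as $\mathcal N(\gamma X+\beta U,v)$. The event $W$ depends only on $(X,U)$, and all three variables are seen on $W$. The chain rule gives
$$\frac{F_c(R_t)}w\ge\frac12\Big(\log\frac{4v}3+\frac3{4v}-1\Big)+\frac{\mathbb E\big[(\gamma X+(\beta-\frac12)U)^2\mid W\big]}{2v}.\tag{3}$$
The expectation is at least $\gamma^2t^2$, by symmetry in $U$. Hence $v\to3/4$ and $\gamma\to0$. Since $\operatorname{Var}Z=v+\operatorname{Var}(\gamma X+\beta U)$ under $R_t$, we obtain $\beta^2\to1/4$, as required.

Let $\mathcal U_\pm$ be the open Frobenius balls of radius $1/4$ around $R_\pm$. We have shown that, for some $a>0$ and all large $t$, $F_c\ge2aw$ outside $\mathcal U_+\cup\mathcal U_-$. By Step 2, Lemma 3 applies to both balls with $b=aw$. It gives sets $\mathcal B_\pm$, and $\mathcal B_-$ is a basin for small $\delta$.

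*Step 4: Many traps.* Let $r=\lfloor p/4\rfloor$, and let $F_\delta$ be the divergence for (1). Choose $t$, and then $\delta$, so that
$$rF_\delta(R_-\oplus1)<b/2,\qquad F_\delta>b/2\ \text{ on }\partial\mathcal B_\pm.$$
Take $r$ independent copies of (1) and $p-4r$ further independent standard normal variables. For $\sigma\in\{+,-\}^r$, consider the covariances with $F<b/2$ whose $l$th diagonal block lies in $\mathcal B_{\sigma_l}$ for every $l$.

These sets are open and disjoint, and they are relatively compact by Lemma 1. Each contains a block diagonal matrix, because divergence is additive over independent blocks. By data processing, no point of the closure has its $l$th block in $\partial\mathcal B_{\sigma_l}$. Hence $F=b/2$ on the boundary, and every $\sigma\ne(+,\dots,+)$ gives a basin. ∎

**Proof of Theorem 2.**

*Step 1: Encoding the targets by signs.* Let $r=kJ$, and partition $\{1,\dots,r\}$ into sets $I_1,\dots,I_J$ of size $k$. By the spectral theorem, there are $a_l\in\mathbb R^k$ and $e_l\in\{\pm1\}$ with
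$$\Gamma_i^{-1}-\Gamma_0^{-1}=-\tfrac83\sum_{l\in I_i}e_la_la_l^\top.$$
For $\sigma\in\{\pm1\}^r$, define a symmetric matrix $R(\sigma)$, indexed by $(U,Z,V)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^k$, through the blocks
$$R_{UU}=R_{ZZ}=I,\quad R_{UZ}=\tfrac12\operatorname{diag}(\sigma),\quad R_{VU_l}=a_l,\quad R_{VZ_l}=e_la_l,$$
$$R_{VV}=\Gamma_0^{-1}+\tfrac43\sum_l(2-e_l)a_la_l^\top.$$
Its Schur complement on $V$ is
$$\Gamma_0^{-1}+\tfrac43\sum_le_l(\sigma_l-1)a_la_l^\top.$$
Let $\sigma^0=(1,\dots,1)$, and let $\sigma^i$ equal $-1$ exactly on $I_i$. Then $R(\sigma^i)$ is positive definite, with Schur complement $\Gamma_i^{-1}$, for $0\le i\le J$. The $(U,V)$ and $(Z,V)$ marginals do not depend on $i$. The true covariance will be $R(\sigma^0)$.

*Step 2: The core observation.* Fix $t>0$ with $\Phi(-t/\sqrt2)<\varepsilon$. Let $G=(X,G_1,G_2,\dots)$ be a finite standard Gaussian vector independent of $(U,Z,V)$, and put $h=X+t$. A *gate* is an intersection of finitely many events $\{g^\top G>-t\}$ with $0<|g|\le\sqrt2$.

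Given three gates $A,B,C$, the core observation reports

- $G$, always;
- $U_l$, unless $|U_l|\le-h$, so that all of $U$ is seen when $h>0$;
- $Z_l$, on the event $B$ and on the event $W_l=A\cap\{|U_l|<h\}$;
- $V$, on the event $C$.

Take $A=\{G_j-X>-t\text{ for all }j\le N\}$, and put $w=\mathbb P(W_l)$. We let $N\to\infty$ with $r$ and $k$ fixed.

Conditioning on $A$ weights the law of $X$ by $\Phi(t-x)^N$. Since $\Phi(t-x)$ is strictly decreasing, this weight pushes any fixed law to the left end of its support. Therefore $h\to-\infty$ in probability given $A$, and $h\to0$ in probability given $W_l$. Since $\mathbb E[U_l^2\mid |U_l|<x]\le\min(1,x^2)$, it follows that
$$w/\mathbb P(A)\to0,\qquad\mathbb E[U_l^2\mid W_l]\to0.\tag{4}$$

For a fixed value of $h$, let $d_i(h)$ be the divergence between the models $R(\sigma^0)$ and $R(\sigma^i)$ when we see $Z$, $V$ and the reported $U_l$. It is bounded by the complete-data divergence. As $h\to-\infty$, both laws converge in total variation to the common law of $(Z,V)$ with no $U_l$ reported. Lemma 1 gives $d_i(h)\to0$. Hence
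$$\eta:=\frac w{\mathbb P(A)}+\max_i\mathbb E[d_i(h)\mid A]\to0.$$

Put $q=\sqrt\eta$. On unused coordinates of $G$, a gate can be given any probability in $(0,1)$, because such a number equals $\Phi(t/u)^j$ for some $j\ge1$ and $0<u\le1$. Choose gates $B'$ and $C$ on disjoint sets of unused coordinates, with
$$\mathbb P(B')=\frac w{q\,\mathbb P(A)}\le q,\qquad\mathbb P(C)=q.$$
Set $B=A\cap B'$. Then $\mathbb P(B)=w/q$ and $\mathbb P(B\cap C)=w$.

*Step 3: The targets have divergence $o(w)$.* We bound $F_c(I\oplus R(\sigma^i))$ by conditioning on $G$.

- Off $A$, only functions of $(U,V)$ are reported, so the contribution is zero.
- On $B$, the contribution is at most $\mathbb P(B)\,\mathbb E[d_i(h)\mid A]\le qw$.
- On $A\setminus(B\cup C)$, reveal all of $U$. Given $U$, the $Z_l$ are independent with laws $\mathcal N(\sigma_lU_l/2,3/4)$. The contribution is at most $\frac23\sum_l\mathbb E[U_l^2;W_l]$, which is $o(w)$ by (4).
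- On $(A\setminus B)\cap C$, reveal $(U,V)$. The conditional divergence for $Z$ is at most $K(1+|U|^2+|V|^2)$, and it is incurred only on $\bigcup_lW_l$. Its mean given $W_l$ is bounded, and $C$ is independent of these variables and events. The contribution is at most $Kqw$.

The sum is $o(w)$.

*Step 4: The barrier.* For a covariance $S$ of $(G,U,Z,V)$, let $R_S$ be the conditional covariance of $(U,Z,V)$ given $G$. Suppose that $F_c(S)=o(w)$ along a sequence $N\to\infty$.

We see $(U,V)$ on $\{h>0\}\cap C$, which has probability at least $q/2\ge w/2$. We see $(Z,V)$ on $B\cap C$, which has probability $w$. Both events depend only on $G$, and unequal means only increase a Gaussian divergence. Hence the $(U,V)$ and $(Z,V)$ marginals of $R_S$ converge to their true values.

Under $S$, write the law of $Z_l$ given $(G,U)$ as $\mathcal N(\gamma^\top G+\beta^\top U,v)$. On $W_l$ we see $(G,U,Z_l)$, so (3) holds with its expectation replaced by
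$$\mathbb E\big[(\gamma^\top G+\beta^\top U-U_l/2)^2\mid W_l\big]\ge\sum_{j\ne l}\beta_j^2.$$
The inequality holds because, under the truth, the $U_j$ with $j\neq l$ are standard normal and independent of $(G,U_l)$.

Thus $v\to3/4$ and $\beta_j\to0$ for $j\ne l$. The identity $(R_S)_{Z_lZ_l}=v+\beta^\top(R_S)_{UU}\beta$ then gives $\beta_l^2\to1/4$. Since $(R_S)_{UZ_l}=(R_S)_{UU}\beta$, we conclude that
$$\min_\sigma\|R_S-R(\sigma)\|_F\to0.$$

Define $\mathcal U_i=\{S:\|R_S-R(\sigma^i)\|_F<\rho\}$. Fix $\rho<1/2$ so small that, on $\mathcal U_i$, the inverse of the Schur complement of $R_S$ on $V$ is within $\varepsilon/2$ of $\Gamma_i$. On $\partial\mathcal U_i$, the matrix $R_S$ is at distance at least $\rho$ from every $R(\sigma)$. Hence $\inf_{\partial\mathcal U_i}F_c/w$ is bounded away from zero for large $N$. By Step 3, we can fix $N$ so that
$$\inf_{\mathcal U_i}F_c<\inf_{\partial\mathcal U_i}F_c,\qquad 1\le i\le J.\tag{5}$$

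*Step 5: Realization by censoring.* We introduce independent standard normal variables $D_l$, and further independent standard normal variables called *keys*. The coordinates of $Y$ are the following.

(a) The coordinates of $G$, uncensored.

(b) For each $l$, the variables $X+U_l$ and $X-U_l+\delta\zeta_l$, both censored at $-t$. Here $\zeta_l$ is a key.

(c) For each use of a gate $Q$ in (d), and each of its defining vectors $g$, the variable $g^\top G+\delta\zeta'$, censored at $-t$. Here $\zeta'$ is a new key. We write $\zeta(Q)$ for the sum of the keys belonging to that use of $Q$.

(d) For $l\le r$ and $j\le k$, the uncensored variables
$$\zeta_l+\zeta(A)+\delta Z_l,\qquad\zeta(B)+\delta Z_l+\delta^2D_l,\qquad\zeta(C)+\delta V_j.$$

In this order, each coordinate introduces exactly one new latent variable. The map from the latent vector to $Y$ is therefore triangular and invertible. Its rows have nonzero limits as $\delta\to0$.

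Fix a detection pattern, and consider the span of the detected forms. It contains $G$ and every key whose variable in (c) is detected. If both variables of a pair in (b) are detected, it contains $U_l$ and $\zeta_l$. If only one is detected, that form contributes $U_l$ in the limit.

Now subtract the known keys from each form in (d). If some of its keys are unknown, the remainder converges to their sum. If all are known, division by $\delta$ gives $Z_l$, $Z_l+\delta D_l$ or $V_j$. When both $Z_l$ and $Z_l+\delta D_l$ arise, they span $Z_l$ and $D_l$. Different forms in (d) have disjoint sets of keys, so the limits just listed are linearly independent and the span converges.

In the limit, both variables of a pair in (b) are detected exactly when $|U_l|<h$, and neither is detected exactly when $|U_l|\le-h$. All the keys of $\zeta(Q)$ are known exactly on $Q$. The limit thus reports the core observation of Step 2, together with linear forms in the keys and the $D_l$ that depend only on the pattern. Near the origin it reports everything.

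By (5) and Lemma 3, for small $\delta$ there are traps in $J$ disjoint basins. Every limit point of the $i$th trap has the form $S\oplus I$ with $S\in\mathcal U_i$. The censoring probabilities converge to values at most $\Phi(-t/\sqrt2)<\varepsilon$.

Finally, divide the last $k$ variables in (d) by $\delta$ and list them first. The remaining coordinates are an invertible function of the latent variables other than $V$. Thus $\Omega_{[k]}$ is the inverse conditional covariance of $V$ given all other latent variables. It equals $\Gamma_0$ at the truth, and for small $\delta$ it is within $\varepsilon$ of $\Gamma_i$ at the $i$th trap. ∎

**Proof of Theorem 3.** Put $\Delta=\Omega-\Omega_0$ and $f(y)=\frac12y^\top\Delta y$. Let $\mathcal C$ be the set of censored coordinates. Let $\mu_0$ and $\mu$ be the conditional laws of $Y$ given $\widetilde Y$ under $\Omega_0$ and $\Omega$.

The function $\log p_\Omega-\frac12\log\det\Omega$ is convex in $\Omega$, which justifies differentiating under the expectation. Using $\Sigma_0-\Sigma=\Sigma\Delta\Sigma_0$, we get
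$$\langle\nabla F(\Omega),\Delta\rangle=\tfrac12\operatorname{tr}(\Sigma\Delta\Sigma_0\Delta)-\mathbb E\Big[\int f\,d\mu_0-\int f\,d\mu\Big].\tag{6}$$
The first term is at least $\operatorname{tr}(\Delta\Sigma_0\Delta)/(2M)$.

We use the following consequence of the logarithmic Sobolev and transport inequalities [2, 5]. If $\mu$ has density $e^{-u}$ on a convex set and $\nabla^2u\succeq mI$, then
$$W_2^2(\mu_0,\mu)\le\frac2m\mathcal K(\mu_0,\mu)\le\frac{\mathcal I}{m^2},\qquad\mathcal I=\int\Big|\nabla\log\frac{d\mu_0}{d\mu}\Big|^2d\mu_0.$$
This applies in the coordinates $\mathcal C$, with $\mathcal I=\int|(\Delta y)_{\mathcal C}|^2d\mu_0$. Couple $y\sim\mu_0$ and $y'\sim\mu$ optimally. We have
$$f(y)-f(y')=(\Delta y)^\top(y-y')-\tfrac12(y-y')^\top\Delta(y-y').$$
Since $y-y'$ is supported on $\mathcal C$ and $-\Delta\preceq(M-m)I$,
$$\int f\,d\mu_0-\int f\,d\mu\le\frac{\mathcal I}m+\frac{(M-m)\mathcal I}{2m^2}=\frac{1+\kappa}{2m}\,\mathcal I.$$

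Let $\varepsilon_j$ be the censoring probability of $Y_j$, and let $\rho_j=\operatorname{corr}(Y_j,(\Delta Y)_j)$. Regression on $Y_j$ gives
$$\mathbb E\big[(\Delta Y)_j^2;\,Y_j\le c_j\big]=\big\{\rho_j^2\psi(\varepsilon_j)+(1-\rho_j^2)\varepsilon_j\big\}\,\mathbb E(\Delta Y)_j^2.$$
Summing over $j$ yields $\mathbb E\mathcal I\le\psi(\varepsilon)\operatorname{tr}(\Delta\Sigma_0\Delta)$. Substitute this in (6) and use $\operatorname{tr}(\Delta\Sigma_0\Delta)\ge\|\Delta\|_F^2/M$. The final assertion follows because $\mathcal S$ is convex. ∎

**Proof of Theorem 4.** Put $f_0=\inf_{\mathcal B}F>0$ and $f_1=\min_{\partial\mathcal B}F>f_0$.

*Part 1.* By Lemma 4 and the strong law, the penalized log-likelihood at $\Omega^{(0)}$ eventually exceeds its maximum on $\partial\mathcal B$. Each EM step maximizes a concave minorant that is exact at the current iterate. The objective is therefore at least its current value along the whole segment to the next iterate. This segment cannot meet $\partial\mathcal B$.

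*Part 2.* Fix $\gamma>0$. Lemma 4, applied to $\overline{\mathcal B}$ and $\mathcal P$, gives $\Pi_n(\mathcal B)\le e^{-n(f_0-2\gamma)}$ eventually.

For the exit time we use a bottleneck argument. Since $\log\bar L(\cdot\,;\mathbf y)$ is concave, and every segment from $\mathcal B$ to its complement meets $\partial\mathcal B$,
$$\min\Big\{\int_{\mathcal B}\bar L\,d\pi,\ \int_{\mathcal B^c}\bar L\,d\pi\Big\}\le\sup_{\Omega\in\partial\mathcal B}\bar L(\Omega;\mathbf y).$$
Only a move that holds $\mathbf y$ fixed can leave $\mathcal B$. In stationarity and given $\mathbf y$, such a move exits with probability at most the smaller of the conditional posterior masses of $\mathcal B$ and $\mathcal B^c$. Its stationary exit probability, divided by $\Pi_n(\mathcal B)$, is therefore at most
$$\frac{\int\sup_{\partial\mathcal B}\bar L\,d\mathbf y}{\int_{\mathcal B}L_n\,d\pi}\le e^{-n(f_1-f_0-2\gamma)},$$
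by Lemma 4. Take $\gamma$ small and apply a union bound over the $T$ moves. ∎

**Remark (The nodewise scheme).** In its infinite-sample form, the state is a matrix $\Omega$ and a law $\nu$ of completed rows whose censored image is $P_{\Omega_0}$. Following [15], consider $\mathcal K(\nu,\mathcal N(0,\Omega^{-1}))$, which is at least $F(\Omega)$ and is convex in $\Omega$. Coordinatewise imputation does not increase it, by data processing. Nodewise least squares returns $(\int yy^\top d\nu)^{-1}$, its minimizer in $\Omega$. If the scheme starts in $\mathcal B$ with this quantity below $f_1$, the segment argument of Part 1 keeps it there.

### A.2 Auxiliary results

A *scheme* on $\mathbb R^d$ is a finite measurable partition into cells $E_O$, together with subspaces $\mathcal V_O$. For $x\in E_O$, it reports $O$ and the orthogonal projection of $x$ on $\mathcal V_O$. A cell is *complete* if it has nonempty interior and $\mathcal V_O=\mathbb R^d$. Censoring is a scheme with a complete cell. For a true covariance $S_0$, let $F(S)$ be the divergence between the laws of the report under $\mathcal N(0,S_0)$ and $\mathcal N(0,S)$.

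**Lemma 1.** *(i) Let $S_j\to S$ in $\mathcal P$. Suppose that the laws of a sequence of statistics, under $\mathcal N(0,S_0)$ and under $\mathcal N(0,S_j)$, converge in total variation to two equivalent laws. Then their divergences converge to the divergence of the limits.*

*(ii) For any scheme, $F$ is finite and continuous. If there is a complete cell, then $F$ vanishes only at $S_0$ and its sublevel sets are compact in $\mathcal P$.*

*Proof.* Let $\ell$ be the complete-data log-likelihood ratio of $S_j$ to $S_0$. The likelihood ratio of a statistic is $\Lambda=\mathbb E[e^\ell\mid\text{statistic}]$. Jensen's inequality and $(\log\Lambda)_+^2\le\Lambda$ give
$$\mathbb E(\log\Lambda)^2\le1+\mathbb E\ell^2,\tag{7}$$
which is bounded in $j$. Convergence in total variation implies convergence in law of $\log\Lambda$, and (7) gives uniform integrability. This proves (i), as well as finiteness and continuity in (ii).

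Let $E$ be a complete cell, with true probability $\alpha>0$, and put $M_E=\mathbb E[xx^\top;E]\succ0$. Merging all reports from outside $E$ gives
$$F(S)\ge\tfrac12\big\{\alpha\log\det S+\operatorname{tr}(S^{-1}M_E)\big\}-K.$$
The right side tends to infinity if any eigenvalue of $S$ tends to zero or infinity. Finally, $F(S)=0$ forces the two Gaussian densities to agree on an open set, so $S=S_0$. ∎

**Lemma 2.** *Let $Y=T_\delta x$ be censored at fixed limits $c_j$, where $T_\delta$ is invertible, and let $F_\delta$ be the divergence as a function of the covariance of $x$. Suppose that, as $\delta\to0$, the rows of $T_\delta$ converge to nonzero vectors $\tau_j$, and the span of the rows in each pattern $O$ converges to a subspace $\mathcal V_O$. Then $F_\delta$ converges locally uniformly to the divergence $F_*$ of the scheme with subspaces $\mathcal V_O$ and cells*
$$E_O=\{x:\ \tau_j^\top x>c_j\text{ if and only if }j\in O\}.$$

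*Proof.* Choose orthogonal matrices $Q_{O,\delta}\to I$ that map $\mathcal V_O$ onto the span of the rows in $O$. Observing $\widetilde Y$ is equivalent to observing the pattern $O$ and the projection of $Q_{O,\delta}^\top x$ on $\mathcal V_O$.

Let $x\sim\mathcal N(0,S_\delta)$ with $S_\delta\to S$. The density of $(O,Q_{O,\delta}^\top x)$ converges almost everywhere to the $\mathcal N(0,S)$ density multiplied by $\mathbf 1_{E_O}$. By Scheffé's lemma, the reports converge in total variation, and the same holds under $S_0$. Lemma 1 gives $F_\delta(S_\delta)\to F_*(S)$ for every such sequence. This is locally uniform convergence. ∎

**Lemma 3.** *In Lemma 2, write $x=(\xi,\zeta)$, with true covariance $R_0\oplus I$. Suppose that the limit scheme has a complete cell. Suppose also that its report consists of a function of $\xi$ that determines the cell, called the core observation, together with linear forms in $\zeta$ that depend only on the cell. Let $F_c$ be the divergence of the core observation. Let $\mathcal U$ be an open set of covariances of $\xi$, and let*
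$$\inf_{\mathcal U}F_c<b<\inf_{\partial\mathcal U}F_c,\qquad\mathcal B=\{S:S_{\xi\xi}\in\mathcal U,\ F_*(S)<b\}.$$
*Then $F_\delta\to b$ uniformly on $\partial\mathcal B$, and every limit point of minimizers of $F_\delta$ on $\overline{\mathcal B}$ has the form $R\oplus I$ with $R\in\mathcal U$. If $R_0\notin\overline{\mathcal U}$, then $\mathcal B$ is a basin for all small $\delta$.*

*Proof.* The chain rule gives $F_*(S)\ge F_c(S_{\xi\xi})$, with equality when $S=S_{\xi\xi}\oplus I$. Conversely, on the complete cell, equality forces the law of $\zeta$ given $\xi$ to be $\mathcal N(0,I)$ for an open set of values of $\xi$. Hence equality holds only for matrices of this product form.

Thus $\mathcal B$ is nonempty, and it is open and relatively compact by Lemma 1. If $S\in\partial\mathcal B$, then $F_c(S_{\xi\xi})\le b$, so $S_{\xi\xi}\notin\partial\mathcal U$. It follows that $F_*(S)=b$.

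Replacing $S\in\mathcal B$ by $S_{\xi\xi}\oplus I$ keeps it in $\mathcal B$, and strictly lowers $F_*$ unless $S$ already has that form. All minimizers of $F_*$ on $\overline{\mathcal B}$ therefore have the product form and a value below $b$. The conclusions now follow from uniform convergence on $\overline{\mathcal B}$. ∎

The last lemma contains two standard consistency estimates.

**Lemma 4.** *Let $\mathcal A\subset\mathcal P$ be compact, let $\mathcal G\subset\mathcal P$ be open and nonempty, and let $\gamma>0$. Almost surely, for all large $n$,*
$$\int\sup_{\Omega\in\mathcal A}\bar L(\Omega;\mathbf y)\,d\mathbf y\le L_n(\Omega_0)\,e^{-n(\min_{\mathcal A}F-\gamma)},\qquad\int_{\mathcal G}L_n\,d\pi\ge L_n(\Omega_0)\,e^{-n(\inf_{\mathcal G}F+\gamma)}.$$

*Proof.* For $\Omega\in\mathcal A$, put $\Omega^-=(1-s)\Omega$. If $s>0$ is small, then $F(\Omega^-)>\min_{\mathcal A}F-\gamma/3$, and $\phi_{\Omega'}\le e^{\gamma/3}\phi_{\Omega^-}$ everywhere for all $\Omega'$ near $\Omega$. A finite subcover bounds the first integral by $e^{n\gamma/3}\sum_jL_n(\Omega_j^-)$. The strong law gives the first inequality.

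For the second, choose a relatively compact ball in $\mathcal G$ on which $F<\inf_{\mathcal G}F+\gamma/2$. Let $\pi'$ be the prior conditioned on this ball, which has positive mass. By Jensen's inequality, (7) and the strong law,
$$\frac1n\log\int\frac{L_n(\Omega)}{L_n(\Omega_0)}\,d\pi'\ \ge\ \frac1n\sum_i\int\log\frac{p_\Omega}{p_{\Omega_0}}(\widetilde Y_i)\,d\pi'\ \longrightarrow\ -\int F\,d\pi'.$$
This gives the second inequality. ∎
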